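\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent\textit{Proof.} }{\hfill$\square$\par\medskip}

\newcommand{\var}{\mathrm{var}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\nni}{\mathrm{nni}}
\newcommand{\knn}{\mathrm{knn}}
\newcommand{\cell}{\mathrm{cell}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}

\begin{document}

\title{\textbf{How much ignorability does mass imputation need? Minimax rates when only low-order inclusion probabilities are ignorable}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mass imputation uses big data to supply a study variable that a probability sample lacks. Ignorability of the big data is often stated for one or two units, and then used for all units jointly. We assume only that the inclusion probabilities up to a fixed order $r\ge2$ are those of Poisson sampling, with an unknown propensity that depends on $p$ covariates and is bounded away from zero. Let the covariate density be bounded above and below on a cube, and let the study variable be bounded, with a regression function of H\"older smoothness $s$. For a simple random sample of $n$ out of $N$ units, we prove that the minimax mean absolute error for the population mean is of exact order
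\[
n^{-1/2}+N^{-qs/(qp+2s)},\qquad q=\lfloor r/2\rfloor+1 .
\]
For $r=2,3$ and a propensity of smoothness $\beta$, the same holds with $s+\beta$ in place of $s$. When $r=s=2$ and the propensity is not assumed smooth, root-$n$ estimation requires $N$ of order at least $n^{(p+2)/4}$. This is the requirement implicit in the $k$ nearest neighbor theorem of \citet{yang2018}, so under pairwise ignorability no estimator can lower its exponent. Single nearest neighbor imputation can be inconsistent at every fixed order $r$.

\bigskip
\noindent\textit{Keywords}: Data integration; Informative sampling; Limited independence; Minimax lower bound; Nearest neighbor imputation; Nonprobability sample.
\end{abstract}

\section{Introduction}

Survey organizations often hold two sources of data on one finite population. A probability sample is representative but may lack the variable of interest. A large nonprobability sample records that variable but was selected in an unknown way. Mass imputation joins the two by predicting the variable for every unit of the probability sample. \citet{rivers2007} proposes to take the value of the nearest neighbor in the big data, and \citet{yang2018} develop asymptotic theory for this and related estimators. With $p$ covariates, survey size $n$ and population size $N$, their theorem for $k$ neighbors assumes
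\begin{equation}
n(k/N)^{4/p}\rightarrow0,\qquad k/n\rightarrow0,\qquad k^{2}/n\rightarrow\infty.\label{eq:YK}
\end{equation}
Such a $k$ exists exactly when $N/n^{(p+2)/4}\rightarrow\infty$. We ask how far this requirement can be relaxed.

The answer depends on what ignorability means. \citet{yang2018} state it for a single unit, and \citet{chen2020}, working with parametric models, add pairwise independence of the selection indicators. The proofs for nearest neighbor imputation use more, since they treat the selected records as independent draws. A recent analysis \citep{nn2026} explicitly assumes joint ignorability and independent participation. This is a lot to assume about an unknown mechanism. People join web panels together with like-minded friends, for example, so joint selection can depend on the study variable even when individual selection does not. For probability samples, asymptotic theory often restricts inclusion probabilities only up to order two or four \citep{breidt2000}.

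With independent observations, one can do better than (\ref{eq:YK}). \citet{abadie2006} and \citet{viel2025} determine orders of the matching bias. For a regression function of smoothness $s$ and a target region inside the support, \citet{holzmann2024} obtain an error of order $n^{-1/2}+N^{-s/p}$ with no smoothness of the densities, so that $N$ of order $n^{p/(2s)}$ is enough. If the covariates are observed for all units and the propensity has smoothness $\beta$, the threshold for root-$N$ estimation is $s+\beta=p/2$ \citep{robins2009,mukherjee2017}. \citet{newey2018} explain how cross-fitting helps: it removes an own observation bias, whose order is the number of regressors divided by $N$. All these results use independence. We know of no published minimax analysis in which only the low-order inclusion probabilities are ignorable.

In this paper, we suppose that the inclusion probabilities of the big data are ignorable up to order $r$, and leave the design otherwise arbitrary. We work with a bounded study variable and H\"older smoothness under the overlap conditions of $\mathsection$~\ref{sec:setup}. We first show in $\mathsection$~\ref{sec:nn} that no fixed order guarantees consistency of nearest neighbor imputation. Secondly, in $\mathsection$~\ref{sec:lower}, we prove our main result, a lower bound for all estimators at every order $r\ge2$. Thirdly, in $\mathsection$~\ref{sec:cell}, we show that regression imputation within cells attains this bound if the propensity is not assumed smooth, or if $r\le3$. In the former case, root-$n$ estimation from a simple random sample is possible exactly when $N$ is at least of order
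\[
n^{p/(2s)}\times n^{1/q},\qquad q=\lfloor r/2\rfloor+1 .
\]
The second factor is due to the finite order of ignorability. For $r=s=2$ the product is $n^{(p+2)/4}$, as in (\ref{eq:YK}). For $r=2,3$, the smoothness threshold for root-$N$ estimation doubles, from $s+\beta=p/2$ to $s+\beta=p$.

Several ingredients are borrowed. The distinction between a design and its inclusion probabilities in questions of ignorability goes back to \citet{sugden1984}. We perturb the regression function and the propensity on the same cells, as do \citet{robins2009}, and use priors with matching moments, as do \citet{lepski1999}. Parity constraints, and mixtures of schemes whose moment errors cancel, are familiar in the study of limited independence; see \citet{patrascu2016}, whose lower bound for minwise hashing is close in spirit to $\mathsection$~\ref{sec:nn}. The new step is the construction of designs that have exactly the prescribed inclusion probabilities and yet conceal the difference between the two priors.

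\section{Basic Setup\label{sec:setup}}

\subsection{Notation: two data sources}

The finite population $\F_{N}=\{(X_{i},Y_{i}):i\in U\}$, $U=\{1,\ldots,N\}$, consists of independent copies of $(X,Y)$, where $X\in[0,1]^{p}$ has density $f$ and $|Y|\le1$. We write $\mu(x)=E(Y\mid X=x)$. The parameter of interest is $\bar{Y}=N^{-1}\sum_{i\in U}Y_{i}$. The mean of a bounded function $g(Y)$ is covered by renaming and rescaling it.

Sample A is a probability sample with known inclusion probabilities $\pi_{i}>0$, in which $X$ is observed. Sample B is the big data, in which $(X,Y)$ is observed. Let $\delta_{i}$ indicate that $i\in B$. A design for Sample B is any conditional distribution of $(\delta_{1},\ldots,\delta_{N})$ given $\F_{N}$. It is unknown to the analyst.

\subsection{Assumptions}

\begin{assumption}[Ignorability of order $r$]\label{asmp:ign}
There is a function $\pi_{B}$ such that
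\[
P(S\subset B\mid\F_{N})=\prod_{i\in S}\pi_{B}(X_{i})\qquad\text{for all }S\subset U\text{ with }|S|\le r.
\]
\end{assumption}

Order one implies the ignorability assumption of \citet{yang2018}. Order two implies Assumptions A1 and A3 of \citet{chen2020}, and gives every Horvitz--Thompson estimator the same design mean and variance as under Poisson sampling. Order $N$ is Poisson sampling itself. Unless stated otherwise, $r\ge2$ is fixed.

For $t>0$, let $\mathcal{H}^{t}(L)$ contain the functions on $[0,1]^{p}$ whose partial derivatives up to order $\lceil t\rceil-1$ are bounded by $L$, with those of the highest order H\"older continuous with exponent $t+1-\lceil t\rceil$ and constant $L$. Let $\mathcal{H}^{0}(L)$ contain all measurable functions bounded by $L$. We fix $s>0$, $\beta\ge0$, $L\ge1$ and $0<c_{0}\le1/4$.

\begin{assumption}[Overlap and smoothness]\label{asmp:smooth}
(i) $c_{0}\le f\le1/c_{0}$ and $c_{0}\le\pi_{B}\le1$; and (ii) $\mu\in\mathcal{H}^{s}(L)$ and $\pi_{B}\in\mathcal{H}^{\beta}(L)$.
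\end{assumption}

The choice $\beta=0$ imposes no smoothness on the propensity, as in \citet{yang2018}. We denote by $\mathcal{P}_{r}$ the set of all pairs of a distribution of $(X,Y)$ and a design for Sample B that satisfy Assumptions \ref{asmp:ign} and \ref{asmp:smooth}.

\begin{assumption}[Survey design]\label{asmp:A}
Given $\F_{N}$, Sample A is independent of Sample B and follows a known design that does not depend on the $Y_{i}$. For some $n\le N$, a constant $C_{A}$ and all real $z_{1},\ldots,z_{N}$, the design variance satisfies
\[
\var_{p}\Big(\frac{1}{N}\sum_{i\in A}\pi_{i}^{-1}z_{i}\Big)\le\frac{C_{A}}{nN}\sum_{i\in U}z_{i}^{2}.
\]
\end{assumption}

Simple random sampling of size $n$ satisfies Assumption \ref{asmp:A} with $C_{A}=1$. Throughout, we write
\begin{equation}
q=\lfloor r/2\rfloor+1,\qquad\gamma=s+(q-1)\beta,\qquad\rho=\frac{q\gamma}{qp+2\gamma},\label{eq:rho}
\end{equation}
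so that $q\ge2$ and $2q-2\le r\le2q-1$. The letters $c$ and $C$ denote positive constants that depend only on $p,r,s,\beta,L,c_{0}$ and $C_{A}$, and may change from line to line.

\section{Nearest neighbor imputation\label{sec:nn}}

Let $i(1),i(2),\ldots$ be the units of Sample B in order of Euclidean distance from $X_{i}$. The $k$ nearest neighbor imputation estimator is
\[
\hat{\mu}_{\knn}=\frac{1}{N}\sum_{i\in A}\pi_{i}^{-1}\frac{1}{k}\sum_{j=1}^{k}Y_{i(j)},
\]
where terms with $j>|B|$ are zero. We write $\hat{\mu}_{\nni}$ when $k=1$. The next theorem concerns a population in which $\mu$ and $\pi_{B}$ are constant, so there is no matching bias in the usual sense. Its proof, like all others, is in the Supplementary Material.

\begin{theorem}\label{thm:nn}
Let $X$ be uniform on $[0,1]^{p}$, let $Y=\pm1$ with equal probabilities independently of $X$, and let Assumption \ref{asmp:A} hold. Suppose that $k=1$ or $r\in\{2,3\}$. There is a $c>0$ such that, whenever $k\le cN$, some design satisfying Assumption \ref{asmp:ign} with $\pi_{B}\equiv1/2$ gives
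\[
E|\hat{\mu}_{\knn}-\bar{Y}|\ge c/k.
\]
Moreover, for every fixed $r$ there is a sequence of such designs under which $\hat{\mu}_{\nni}$ is inconsistent.
\end{theorem}

A unit is the nearest donor only if all closer units are unselected. This event can involve arbitrarily many indicators, so inclusion probabilities of a fixed order do not determine its probability.

The example satisfies Assumptions 1--3 of \citet{yang2018} as they are stated, and $|B|/N\rightarrow1/2$ in probability. Thus the independence used in the proof of their Theorem 1 cannot be replaced by ignorability of any fixed order. Theorem \ref{thm:nn} also gives a role to the last condition in (\ref{eq:YK}). Under pairwise ignorability, if $k^{2}/n\rightarrow0$, the worst-case mean absolute error of $\hat{\mu}_{\knn}$ is not $O(n^{-1/2})$, however large $N$ is.

\section{A lower bound for all estimators\label{sec:lower}}

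We now give the analyst the covariates and membership indicators of the entire population, that is,
\[
\mathcal{O}=\{(X_{i},\delta_{i},\delta_{i}Y_{i}):i\in U\}.
\]
Under Assumption \ref{asmp:A}, any estimator computed from Samples A and B is a randomized function of $\mathcal{O}$. The following theorem therefore covers imputation by any regression method, calibration on big data membership, and doubly robust estimators with or without cross-fitting.

\begin{theorem}\label{thm:lower}
Let $r\ge2$, $s>0$ and $\beta\ge0$. There is a $c>0$ such that, for all large $N$ and every possibly randomized estimator $\hat{\mu}$ based on $\mathcal{O}$,
\[
\sup_{\mathcal{P}_{r}}P\left\{ |\hat{\mu}-\bar{Y}|\ge cN^{-\min(\rho,1/2)}\right\} \ge\frac{1}{5}.
\]
This remains true if $X$ is known to be uniform and $Y$ to take only the values $\pm1$.
\end{theorem}

The exponent can be explained as follows. Divide the cube into cells of side $h$, each containing about $m=Nh^{p}$ units. Assumption \ref{asmp:ign} determines the variance of statistics of degree at most $q-1$ in the indicators, so their fluctuations average out over cells. Fluctuations of degree $q$ have size $m^{-q/2}$ in one cell, and a single hidden coin toss can give them the same drift in every cell.

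Now $\mu$ is the ratio of $E(\delta Y\mid X)$ to $E(\delta\mid X)$. If these two functions are perturbed by $h^{s}$ and $h^{\beta}$, the term of degree $q$ in the expansion of the ratio has size $h^{\gamma}$. We show that the drift can conceal this term when $h^{\gamma}\le m^{-q/2}$, and equality gives $h^{\gamma}=N^{-\rho}$. The designs that do so are signed mixtures of informative Poisson designs. Signed weights allow the inclusion probabilities to be matched exactly, and the main technical step is to keep the mixture nonnegative.

\section{Regression imputation within cells\label{sec:cell}}

The bound is attained, in the cases below, by a standard partitioning estimator \citep{cattaneo2011}. Unlike a set of nearest donors, its cells do not depend on which units were selected. The estimator is computed as follows.

\begin{description}
\item[Step 1.] Divide $[0,1]^{p}$ into cubes $Q$ of side $h$, where
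\begin{equation}
h=1/\lceil N^{q/(qp+2\gamma)}\rceil,\qquad m=Nh^{p}.\label{eq:h}
\end{equation}
Let $x_{Q}$ be the lowest corner of $Q$. For $x\in Q$, let $\phi(x)$ be the vector of monomials in $(x-x_{Q})/h$ of degree at most $\lceil\max(s,\beta)\rceil-1$, with first entry $1$.

\item[Step 2.] In each cell, compute
\[
G_{Q}=\frac{1}{m}\sum_{i\in B:X_{i}\in Q}\phi(X_{i})\phi(X_{i})^{\T},\qquad y_{Q}=\frac{1}{m}\sum_{i\in B:X_{i}\in Q}\phi(X_{i})Y_{i}.
\]
By Assumption \ref{asmp:smooth}(i), the eigenvalues of $E(G_{Q})$ lie in $[2c_{1},1/(2c_{1})]$ for a $c_{1}>0$ determined by $c_{0}$, $p$ and the degree. Call $Q$ usable if the eigenvalues of $G_{Q}$ lie in $[c_{1},1/c_{1}]$. For $x\in Q$, impute $\hat{\mu}(x)=\phi(x)^{\T}G_{Q}^{-1}y_{Q}$ if $Q$ is usable, and $\hat{\mu}(x)=0$ otherwise.

\item[Step 3.] Estimate $\bar{Y}$ by $\hat{\mu}_{\cell}=N^{-1}\sum_{i\in A}\pi_{i}^{-1}\hat{\mu}(X_{i})$.
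\end{description}

\begin{theorem}\label{thm:upper}
Suppose that $\beta=0$ or $r\in\{2,3\}$, so that $\gamma=s+\beta$. Under Assumption \ref{asmp:A},
\[
\sup_{\mathcal{P}_{r}}E|\hat{\mu}_{\cell}-\bar{Y}|\le C(n^{-1/2}+N^{-\rho}).
\]
If also $n=o(N^{\min(2\rho,1)})$, then, uniformly over $\mathcal{P}_{r}$,
\begin{equation}
\hat{\mu}_{\cell}-\bar{Y}=\frac{1}{N}\sum_{i\in A}\pi_{i}^{-1}\mu(X_{i})-\frac{1}{N}\sum_{i\in U}\mu(X_{i})+o_{p}(n^{-1/2}).\label{eq:linear}
\end{equation}
\end{theorem}

By (\ref{eq:linear}), a root-$n$ central limit theorem for the Horvitz--Thompson estimator of the mean of $\mu(X)$ carries over to $\hat{\mu}_{\cell}$. The estimator needs neither membership indicators in Sample A nor covariates outside the two samples.

\section{Sample size requirements\label{sec:size}}

Let $R_{r}(n,N)=\inf_{\hat{\mu}}\sup_{\mathcal{P}_{r}}E|\hat{\mu}-\bar{Y}|$, where the infimum is over all estimators based on Samples A and B. Theorems \ref{thm:lower} and \ref{thm:upper}, with a two-point bound for the survey error, determine its order.

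\begin{theorem}\label{thm:rate}
Let Sample A be a simple random sample of size $n\le N$, independent of Sample B, and suppose that $\beta=0$ or $r\in\{2,3\}$. For all large $N$,
\[
c(n^{-1/2}+N^{-\rho})\le R_{r}(n,N)\le C(n^{-1/2}+N^{-\rho}),
\]
whether or not $\delta_{i}$ is observed in Sample A. In particular, $R_{r}(n,N)=O(n^{-1/2})$ if and only if $n^{p/(2\gamma)+1/q}=O(N)$.
\end{theorem}

We note three consequences. First, take $r=2$ and $s+\beta=2$. This covers $\mu\in\mathcal{H}^{2}(L)$ with an arbitrary propensity, and also Lipschitz $\mu$ and $\pi_{B}$. The threshold is then $n^{(p+2)/4}$, so the exponent implied by (\ref{eq:YK}) is the best possible for any method. Table \ref{tab:1} shows how it falls as the order of ignorability increases.

Secondly, take $n=N$ and $r\in\{2,3\}$. Root-$N$ estimation is possible if and only if $s+\beta\ge p$. Here the term $m^{-q/2}$ equals the number of cells divided by $N$, which is the order of the own observation bias. Cross-fitting removes this term for independent observations. Under pairwise ignorability, no estimator improves on the rate that results from keeping it.

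Thirdly, take $n=N$ and $\beta=0$. Root-$N$ estimation is possible at order $r\ge2$ if and only if
\[
s>p/2\qquad\text{and}\qquad r\ge2\left\lceil \frac{p}{2s-p}\right\rceil .
\]
Every even number is thus the minimal order for some smoothness, and the order needed grows without bound as $s$ decreases to $p/2$.

\begin{table}[ht]
\centering
\caption{\label{tab:1}Smallest $a\ge1$ such that $N$ of order $n^{a}$ permits root-$n$ estimation, for $s=2$ and $\beta=0$}
\medskip
\begin{tabular}{ccccc}
\hline
 & $r=2,3$ & $r=4,5$ & $r=6,7$ & Limit as $r\rightarrow\infty$\\
\hline
$p=3$ & $5/4$ & $13/12$ & $1$ & $1$\\
$p=4$ & $3/2$ & $4/3$ & $5/4$ & $1$\\
$p=6$ & $2$ & $11/6$ & $7/4$ & $3/2$\\
$p=8$ & $5/2$ & $7/3$ & $9/4$ & $2$\\
\hline
\end{tabular}
\end{table}

\begin{remark}[Bounded design effect]\label{rem:deff}
Replace Assumption \ref{asmp:ign} by ignorability of order one together with
\begin{equation}
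\var\Big(\sum_{i\in U}\delta_{i}z_{i}\,\Big|\,\F_{N}\Big)\le D\sum_{i\in U}z_{i}^{2}\qquad\text{for all real }z_{1},\ldots,z_{N},\label{eq:deff}
\end{equation}
where $D\ge1/4$ is fixed. This allows units to join in independent groups of bounded size whose composition is a function of $\F_{N}$. Theorems \ref{thm:lower}--\ref{thm:rate} hold for this class with $q=2$ and constants that may depend on $D$. The minimax rate is $n^{-1/2}+N^{-(s+\beta)/(s+\beta+p)}$.
\end{remark}

\section{Discussion}

The amount of big data that mass imputation needs depends on how many units at a time can be treated as ignorably selected. In the cases of Theorem \ref{thm:rate}, we have determined this dependence up to constants. The results also favor fixed imputation cells over a single nearest donor when little is known about joint selection.

The lower bound is a worst-case statement. The least favorable models vary with $N$, and their designs share one random sign across the population. They show what conditions on inclusion probabilities can guarantee, and are not meant to describe a particular data source. More structure, such as independent groups of bounded size, may allow faster rates. For $r\ge4$ and $\beta>0$, Theorem \ref{thm:lower} holds but we have no matching upper bound, and the rate for independent observations must also enter the answer. That case, and a choice of cell size that does not require knowledge of $s$, $\beta$ and $r$, remain open.

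\section*{Supplementary Material}

The proofs of Theorems \ref{thm:nn}--\ref{thm:rate} and Remark \ref{rem:deff} follow the references.

\pagebreak
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}
\textbf{\Large Supplementary material}
\end{center}

\section{Proofs}

Each proof uses a partition of $[0,1]^{p}$ into $J=h^{-p}$ cells of side $h$. We write $m=Nh^{p}=N/J$, and $N_{Q}$ for the number of population units in cell $Q$. For the choice (\ref{eq:h}), both $J$ and $m$ grow as positive powers of $N$, and
\begin{equation}
cN^{-\rho}\le h^{\gamma}\le N^{-\rho}\le m^{-q/2}\le CN^{-\rho}.\label{eq:balance}
\end{equation}

\subsection{A moment lemma}

Let $O_{i}=(X_{i},Y_{i},\delta_{i})$. By Assumption \ref{asmp:ign} and inclusion--exclusion, any $r$ of the $O_{i}$ are independent and identically distributed, with the same law as under Poisson sampling.

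\begin{lemma}\label{lem:mom}
Let Assumptions \ref{asmp:ign} and \ref{asmp:smooth} hold, and let $m\ge1$.

(a) If $|F|\le1$ and $F(O_{i})=0$ unless $X_{i}$ lies in a given cell, then
\[
E\Big|\frac{1}{m}\sum_{i\in U}\{F(O_{i})-EF(O_{i})\}\Big|^{t}\le Cm^{-t/2},\qquad1\le t\le2q-2.
\]

(b) Let $1\le d\le q-1$. If $|F|\le1$ and $F(O_{i_{1}},\ldots,O_{i_{d}})=0$ unless $X_{i_{1}},\ldots,X_{i_{d}}$ share a cell, then
\[
\var\Big\{\frac{1}{Nm^{d-1}}\sum F(O_{i_{1}},\ldots,O_{i_{d}})\Big\}\le\frac{C}{N},
\]
where the sum is over all $d$-tuples, or over all $d$-tuples with distinct entries.
\end{lemma}

\begin{proof}
(a) The moment of even order $t=2q-2\le r$ is the same as under independence. Rosenthal's inequality bounds it by $Cm^{-t}(m^{t/2}+m)\le Cm^{-t/2}$. Jensen's inequality gives the smaller orders.

(b) Two terms with no common index are independent, since $2d\le r$. Suppose that two terms share an index and involve $e\le2d-1$ distinct indices in all. Their product vanishes unless these $e$ units share a cell, which has probability at most $Ch^{p(e-1)}$. If the terms have $d_{1}$ and $d_{2}$ distinct indices, the product of their means is at most $Ch^{p(d_{1}+d_{2}-2)}\le Ch^{p(e-1)}$ in absolute value. There are at most $CN^{e}$ such pairs. Hence the variance of the sum is at most $C\sum_{e\le2d-1}Nm^{e-1}\le CNm^{2d-2}$.
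\end{proof}

\subsection{Proof for Theorem \ref{thm:nn}}

Let $C_{0}$ be a large constant. For $k\le N/C_{0}$, choose the partition so that $C_{0}k\le m\le2^{p}C_{0}k$. In each cell, put the units in a uniformly random order and form $\lfloor N_{Q}/q\rfloor$ consecutive groups of size $q$. Call the first unit $j$ of a group its leader, and let $S_{j}$ be the set of the other $q-1$ members.

Write $\chi_{i}=2\delta_{i}-1$ and $\chi_{S}=\prod_{i\in S}\chi_{i}$. Draw one fair sign $\tau$. Given $\F_{N}$, the groups and $\tau$, select in different groups independently, with probability function
\[
2^{-q}(1+\tau Y_{j}\chi_{j}\chi_{S_{j}})
\]
in the group led by $j$. Select the remaining units by independent fair coins. The indicators of any proper subset of a group are independent fair coins. A set of at most $r\le2q-1$ units contains at most one whole group, and the term in $\tau$ then vanishes on averaging over $\tau$. Thus Assumption \ref{asmp:ign} holds with $\pi_{B}\equiv1/2$.

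Let $D_{ij}=\{l\in U:\|X_{l}-X_{i}\|<\|X_{j}-X_{i}\|\}$, and let $I_{ij}$ indicate that $\sum_{l\in D_{ij}}\delta_{l}\le k-1$. Ties have probability zero, so
\[
\tilde{\mu}=E(\hat{\mu}_{\knn}\mid\F_{N},B)=\frac{1}{kN}\sum_{i\in U}\sum_{j\in U}\delta_{j}Y_{j}I_{ij}.
\]
Since $E(\bar{Y}\mid\tau)=0$, Jensen's inequality gives $E|\hat{\mu}_{\knn}-\bar{Y}|\ge E|\tilde{\mu}-\bar{Y}|\ge E|E(\tilde{\mu}\mid\tau)|$.

Condition on the covariates, the groups and $\tau$. Summing the joint probability function over the $Y_{j}$ shows that $\delta$ is uniform on $\{0,1\}^{N}$. Given $\delta$ as well, the mean of $Y_{j}$ is $\tau\chi_{j}\chi_{S_{j}}$ for a leader and zero for any other unit. Because $j\notin D_{ij}$, a leader has
\[
E(\delta_{j}Y_{j}I_{ij})=\frac{\tau}{2}E(\chi_{S_{j}}I_{ij}).
\]
This is zero unless $S_{j}\subset D_{ij}$. If $S_{j}\subset D_{ij}$ and $|D_{ij}|=R$, then
\begin{equation}
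E(\chi_{S_{j}}I_{ij})=\begin{cases}
(-1)^{q-1}2^{-R}, & k=1,\\
-\frac{1}{2}P\{\mathrm{Bin}(R-1,1/2)=k-1\}, & q=2.
\end{cases}\label{eq:fourier}
\end{equation}
In either case, all nonzero terms of $E(\tilde{\mu}\mid\tau)$ have the sign of $(-1)^{q-1}\tau$, so we may discard any of them.

Call $i$ good if its cell has at most $4m$ units and contains the $4qk$ other units nearest to $i$. With probability $2^{-p}$, the ball of radius $h/4$ about $X_{i}$ lies in the cell. Given such an $X_{i}$, Chebyshev's inequality shows that the ball contains at least $4qk$ other units with probability at least $3/4$, if $C_{0}$ is large. By Markov's inequality, the cell has at most $4m$ units with probability at least $1/2$. Hence $i$ is good with probability at least $2^{-p-2}$.

Fix a good $i$. For each $R\le4qk$, there is one $j$ with $|D_{ij}|=R$. Under the random grouping, the probability that $j$ is a leader with $S_{j}\subset D_{ij}$ is
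\begin{equation}
\frac{\lfloor N_{Q}/q\rfloor}{N_{Q}}\binom{R}{q-1}\Big/\binom{N_{Q}-1}{q-1}\ge\frac{1}{2q(4m)^{q-1}}\binom{R}{q-1}.\label{eq:group}
\end{equation}
If $k=1$, then $m$ is bounded, and the term $R=q-1$ contributes at least a constant to $|\sum_{j}E(\delta_{j}Y_{j}I_{ij})|$. If $q=2$, then (\ref{eq:group}) is at least a constant for $k\le R\le4k$. The absolute values of (\ref{eq:fourier}) over this range sum to the probability that the $k$th head of a fair coin occurs within $4k$ tosses, which is at least $1/2$. In both cases each good unit contributes at least a constant, and $|E(\tilde{\mu}\mid\tau)|\ge c/k$.

Finally, $E(\hat{\mu}_{\nni}-\bar{Y})^{2}\le4+C_{A}$. Convergence to zero in probability would therefore imply convergence in mean, contrary to the bound for $k=1$.

\subsection{Proof for Theorem \ref{thm:lower}}

First let $X$ be uniform, let $Y$ be an independent fair sign, and use Poisson sampling with $\pi_{B}\equiv1/2$. Given $\mathcal{O}$, the total $N\bar{Y}$ is a known number plus a sum of $N-|B|$ fair signs. Each value of that sum has probability at most $(N-|B|)^{-1/2}$, and $N-|B|\ge N/4$ with probability tending to one. Hence, for any estimator,
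\begin{equation}
P(|\hat{\mu}-\bar{Y}|\ge N^{-1/2}/4)\ge1/2-o(1).\label{eq:par}
\end{equation}
This proves the theorem for $\rho\ge1/2$. From now on, let $\rho<1/2$, use the partition (\ref{eq:h}), and put $\Delta=m^{-1/2}$.

\paragraph{Step 1: populations and informative Poisson designs.}
Let $X$ be uniform and $Y\in\{-1,1\}$. Fix a nonzero infinitely differentiable function $b$, with $0\le b\le1$ and compact support in $(0,1)^{p}$, and put $b_{Q}(x)=b\{(x-x_{Q})/h\}$. Each cell has a parameter $\theta=(a,v)$ in $\Theta=[-1/20,1/20]^{2}$. On that cell, the propensity and the regression function are
\[
\pi_{\theta}(x)=\frac{1}{2}+ab_{Q}(x),\qquad\mu_{\theta}(x)=\frac{vb_{Q}(x)}{\pi_{\theta}(x)}.
\]
The perturbations have disjoint supports, and their derivatives of order $l$ are $O(|a|h^{-l})$ and $O(|v|h^{-l})$. We can therefore fix a small $\epsilon\le1/(40q)$ such that Assumption \ref{asmp:smooth} holds whenever, in every cell,
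\begin{equation}
0\le a\le q\epsilon h^{\beta},\qquad0\le v\le q\epsilon h^{s}.\label{eq:box}
\end{equation}
The superpopulation mean is $E(Y)=J^{-1}\sum_{Q}\psi(\theta_{Q})$, where
\begin{equation}
\psi(a,v)=\int\frac{vb}{1/2+ab},\qquad(-1)^{q-1}\partial_{a}^{q-1}\partial_{v}\psi=(q-1)!\int\frac{b^{q}}{(1/2+ab)^{q}}\ge c\quad\text{on }\Theta.\label{eq:psi}
\end{equation}

For a second parameter $\eta=(\eta_{1},\eta_{2})\in\Theta$ and a unit $i$ in the cell, define
\[
\lambda_{i}(\eta)=\frac{1/2+(\eta_{1}+\eta_{2}Y_{i})b_{Q}(X_{i})}{1+Y_{i}\mu_{\theta}(X_{i})},\qquad\mathcal{L}_{\eta}(\delta)=\prod_{i:X_{i}\in Q}\lambda_{i}(\eta)^{\delta_{i}}\{1-\lambda_{i}(\eta)\}^{1-\delta_{i}}.
\]
Since $|\mu_{\theta}|\le1/9$, we have $1/4\le\lambda_{i}(\eta)\le3/4$, so $\mathcal{L}_{\eta}$ is a Poisson design for the cell. It has two properties.
\begin{description}
\item[(P1)] The function $\lambda_{i}$ is affine in $\eta$, and $\lambda_{i}(\theta)=\pi_{\theta}(X_{i})$.
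\item[(P2)] Under $\mathcal{L}_{\eta}$, $P(\delta_{i}=1,Y_{i}=y\mid X_{i})=\{1/2+(\eta_{1}+\eta_{2}y)b_{Q}(X_{i})\}/2$. Hence, given the covariates, the observed pairs $(\delta_{i},\delta_{i}Y_{i})$ in the cell have a law $\Pi_{\eta}$ that does not depend on $\theta$.
\end{description}

\paragraph{Step 2: nonnegative signed mixtures.}
For a finitely supported signed measure $W$ on $\Theta$, let $\mathcal{L}_{W}=\int\mathcal{L}_{\eta}W(\de\eta)$, and let $\|W\|$ be the sum of its absolute weights. We say that $W$ annihilates degree $d$ if it integrates every polynomial of total degree at most $d$ to zero. Write $[\eta]$ for the unit mass at $\eta$. For $z\in\mathbb{R}^{2}$, put
\[
\R_{z}=z+[-q\Delta,q\Delta]^{2},\qquad\kappa_{z}=\sum_{e=\pm1}\sum_{j=-q}^{q}(-1)^{q-j}\binom{2q}{q+j}\big[z+j\Delta(1,e)\big].
\]
The measure $\kappa_{z}$ is the sum of the differences of order $2q$ along the two diagonals of the square $\R_{z}$. It annihilates degree $2q-1$ and has weight one at each corner. Adding a multiple of it will leave the inclusion probabilities up to order $r$ unchanged, while making room for a perturbation of either sign.

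\begin{lemma}\label{lem:pos}
There are $\epsilon_{0},\epsilon_{1}>0$, depending only on $q$, with the following property. Suppose that $N_{Q}\le2m$, that $\theta\in\R_{z}\subset\Theta$, and that $\nu$ is finitely supported in $\R_{z}$ with $\|\nu\|\le\epsilon_{1}$. Then $W=[\theta]+\epsilon_{0}\kappa_{z}+\nu$ satisfies $\mathcal{L}_{W}(\delta)\ge0$ for all $\delta$.
\end{lemma}

\begin{proof}
Fix $\delta$, and let $g$ be the gradient of $\log\mathcal{L}_{\eta}(\delta)$ at $\eta=z$. The derivative of $\lambda_{i}$ in a direction $\xi$ is at most $(9/4)\|\xi\|_{\infty}$ in absolute value. Since $\lambda_{i}$ is affine with values in $[1/4,3/4]$, the second derivative of $\log\mathcal{L}_{\eta}$ in that direction lies in $[-81N_{Q}\|\xi\|_{\infty}^{2},0]$. With $K=\exp(81q^{2})$, Taylor's theorem gives
\begin{equation}
K^{-1}\exp(\xi^{\T}g)\le\mathcal{L}_{z+\xi}/\mathcal{L}_{z}\le\exp(\xi^{\T}g),\qquad\|\xi\|_{\infty}\le q\Delta.\label{eq:tilt}
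\end{equation}

Let $\Gamma=q\Delta\|g\|_{1}$. Then $|\xi^{\T}g|\le\Gamma$ on the square, and $\xi^{\T}g=\Gamma$ at some corner. The negative weights of $\kappa_{z}$ have absolute sum $4^{q}$, and lie at points where $\xi^{\T}g\le(1-1/q)\Gamma$. By (\ref{eq:tilt}),
\[
\mathcal{L}_{W}/\mathcal{L}_{z}\ge K^{-1}e^{-\Gamma}+\epsilon_{0}K^{-1}e^{\Gamma}-\epsilon_{0}4^{q}e^{(1-1/q)\Gamma}-\epsilon_{1}e^{\Gamma}.
\]
Put $\Gamma_{0}=q\log(2K4^{q})$, $\epsilon_{0}=K^{-1}4^{-q}e^{-2\Gamma_{0}}$ and $\epsilon_{1}=\epsilon_{0}/(2K)$. In absolute value, the fourth term is half the second. The third is at most half the second if $\Gamma\ge\Gamma_{0}$, and at most the first if $\Gamma\le\Gamma_{0}$.
\end{proof}

\paragraph{Step 3: two priors.}
We next construct two priors that differ in the mean of $\psi$, and whose difference splits into small local pieces of the kind allowed in Lemma \ref{lem:pos}.

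\begin{lemma}\label{lem:prior}
For large $N$, there are a distribution $H$ of a point $z$ with $\R_{z}\subset\Theta$, conditional distributions $\Lambda_{\sigma}(\cdot\mid z)$ for $\sigma=\pm1$, and finitely supported signed measures $\nu_{z}$ such that, with $\Lambda_{\sigma}=\int\Lambda_{\sigma}(\cdot\mid z)H(\de z)$:

(i) under $\Lambda_{\sigma}(\cdot\mid z)$, the parameter $\theta$ lies in $\R_{z}$ and satisfies (\ref{eq:box});

(ii) $\nu_{z}$ is supported in $\R_{z}$, annihilates degree $q-1$, and has $\|\nu_{z}\|\le\epsilon_{1}$;

(iii) $\int\nu_{z}H(\de z)=(\Lambda_{+}-\Lambda_{-})/2$;

(iv) $|\int\psi\,\de(\Lambda_{+}-\Lambda_{-})|\ge ch^{\gamma}$.
\end{lemma}

\begin{proof}
Give the coordinate $a$ the width $\epsilon h^{\beta}$ and the order $q-1$, and give $v$ the width $\epsilon h^{s}$ and the order $1$. Relabel the two coordinates as $(t,t')$ so that their widths satisfy $w\ge w'$, and let $d,d'\ge1$ be their orders. Then $d+d'=q$ and, by (\ref{eq:balance}),
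\[
w^{d}w'^{\,d'}=\epsilon^{q}h^{\gamma}\le\Delta^{q}.
\]
In particular, $w'\le\Delta$. Let $\omega=\min(w,\Delta)$. Whichever value $\omega$ takes,
\begin{equation}
(w/\omega)^{d}(w'/\Delta)^{d'}\le1.\label{eq:mass}
\end{equation}
Let $\mathsf{D}$ be the forward difference in $t$ with step $\omega$, and $\mathsf{D}'$ the forward difference in $t'$ with step $w'$.

Fix an infinitely differentiable probability density $b_{0}$ on $\mathbb{R}$ supported in $[0,1]$, and set
\[
V(t)=(w/\omega)^{d}b_{0}(t/w),\qquad u(t)=\sum_{l=0}^{d}(-1)^{d-l}\binom{d}{l}V(t-l\omega).
\]
Both functions are supported in $[0,qw]$, and $|u|\le\omega^{d}\sup|V^{(d)}|=\sup|b_{0}^{(d)}|$. A change of variables shows that, for bounded measurable $F$,
\begin{equation}
\int u(t)F(t)\,\de t=\int V(t)\,\mathsf{D}^{d}F(t)\,\de t.\label{eq:parts}
\end{equation}

Under $H$, let $z=(t,0)$ with $t$ uniform on $[0,qw]$. Since $qw\le1/40$ and $\Delta\rightarrow0$, we have $\R_{z}\subset\Theta$ for large $N$. For a small constant $\epsilon_{2}>0$, put
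\[
\Lambda_{\sigma}(\cdot\mid z)=\sum_{l=0}^{d'}\binom{d'}{l}\left\{ 2^{-d'}+\sigma\epsilon_{2}(-1)^{d'-l}u(t)\right\} \big[(t,lw')\big].
\]
This is a probability distribution, because $d'\ge1$ and $u$ is bounded. It satisfies (i), and
\begin{equation}
\frac{1}{2}\int F\,\de(\Lambda_{+}-\Lambda_{-})=\frac{\epsilon_{2}}{qw}\int u(t)\,\mathsf{D}'^{\,d'}F(t,0)\,\de t.\label{eq:diff}
\end{equation}

For a function $F(t,t')$, interpolate $F(t,\cdot)$ at $0,\Delta,\ldots,(q-1)\Delta$ by a polynomial of degree at most $q-1$. Apply $\mathsf{D}'^{\,d'}$ to that polynomial at zero, and call the result $\mathcal{I}F(t)$. Then
\[
\mathcal{I}F(t)=\sum_{l=0}^{q-1}\iota_{l}F(t,l\Delta),\qquad|\iota_{l}|\le C(w'/\Delta)^{d'},
\]
because $\iota_{l}$ is a difference of order $d'$, with step $w'/\Delta\le1$, of a Lagrange basis polynomial for the nodes $0,\ldots,q-1$. Define $\nu_{z}$ by
\[
\int F\,\de\nu_{z}=\epsilon_{2}u(t)\left\{ \mathsf{D}'^{\,d'}F(t,0)-\mathcal{I}F(t)\right\} +\epsilon_{2}V(t)\,\mathsf{D}^{d}\mathcal{I}F(t).
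\]
Its atoms lie in $\R_{z}$. By (\ref{eq:mass}), $\|\nu_{z}\|\le C\epsilon_{2}$, which is at most $\epsilon_{1}$ for small $\epsilon_{2}$. If $F$ is a polynomial of total degree at most $q-1$, then $\mathcal{I}F(t)=\mathsf{D}'^{\,d'}F(t,0)$, and this has degree at most $d-1$ in $t$. Both terms then vanish, which proves (ii).

On integrating over $t$, the two terms containing $\mathcal{I}F$ cancel by (\ref{eq:parts}). What remains is (\ref{eq:diff}), which proves (iii).

Finally, by (\ref{eq:parts}) and (\ref{eq:diff}),
\[
\frac{1}{2}\int\psi\,\de(\Lambda_{+}-\Lambda_{-})=\frac{\epsilon_{2}}{qw}\int V(t)\,\mathsf{D}^{d}\mathsf{D}'^{\,d'}\psi(t,0)\,\de t.
\]
The mixed difference is $\omega^{d}w'^{\,d'}$ times an average of $\partial_{a}^{q-1}\partial_{v}\psi$ over points of $\Theta$. Also, $V\ge0$ and $\int V=w(w/\omega)^{d}$. By (\ref{eq:psi}), the display is at least $cw^{d}w'^{\,d'}=c\epsilon^{q}h^{\gamma}$ in absolute value, which proves (iv).
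\end{proof}

\paragraph{Step 4: the design.}
Fix pairs $(z_{Q},\theta_{Q})$ as in Lemma \ref{lem:prior}, one for each cell. Let $\mathcal{E}$ be the event that $N_{Q}\le2m$ for all $Q$. By Chernoff's bound, $P(\mathcal{E}^{c})\le Je^{-m/3}\rightarrow0$. Draw one fair sign $\tau$, independently of the population. Outside $\mathcal{E}$, use Poisson sampling with probabilities $\pi_{B}(X_{i})$. On $\mathcal{E}$, select in different cells independently given $\tau$, using $\mathcal{L}_{W_{Q}}$ in cell $Q$, where
\[
W_{Q}=[\theta_{Q}]+\epsilon_{0}\kappa_{z_{Q}}-\tau\nu_{z_{Q}}.
\]
This measure has total mass one, so $\mathcal{L}_{W_{Q}}$ is a probability function by Lemma \ref{lem:pos}.

To verify Assumption \ref{asmp:ign} on $\mathcal{E}$, let $|S|\le r\le2q-1$, and let $S_{Q}$ be the part of $S$ in cell $Q$. By (P1), $F_{Q}(\eta)=\prod_{i\in S_{Q}}\lambda_{i}(\eta)$ is a polynomial of degree at most $|S_{Q}|$. It is annihilated by $\kappa_{z_{Q}}$, so
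\[
P(S\subset B\mid\F_{N},\tau)=\prod_{Q}\int F_{Q}\,\de W_{Q}=\prod_{Q}\Big\{\prod_{i\in S_{Q}}\pi_{B}(X_{i})-\tau\int F_{Q}\,\de\nu_{z_{Q}}\Big\}.
\]
The last integral vanishes unless $|S_{Q}|\ge q$, which occurs for at most one cell. Averaging over $\tau$ gives $\prod_{i\in S}\pi_{B}(X_{i})$. Thus every choice of the pairs defines a member of $\mathcal{P}_{r}$.

\paragraph{Step 5: overlap of the data distributions.}
Let $P_{\sigma}$ be the joint law obtained by drawing the pairs $(z_{Q},\theta_{Q})$ independently from $H(\de z)\Lambda_{\sigma}(\de\theta\mid z)$, and then the population, $\tau$ and Sample B. Condition on $\tau=\sigma$ and on covariates for which $\mathcal{E}$ holds. The cells are then independent. By (P2) and linearity, the observations in a cell have law $\int\Pi_{\eta}\bar{W}(\de\eta)$, where, by Lemma \ref{lem:prior}(iii),
\[
\bar{W}=\Lambda_{\sigma}+\epsilon_{0}\int\kappa_{z}H(\de z)-\sigma\,\frac{\Lambda_{+}-\Lambda_{-}}{2}=\frac{\Lambda_{+}+\Lambda_{-}}{2}+\epsilon_{0}\int\kappa_{z}H(\de z).
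\]
This does not depend on $\sigma$. The laws of $\mathcal{O}$ under $P_{+}$ and $P_{-}$ therefore have a common part of mass $P(\mathcal{E})/2$. For every possibly randomized guess $\hat{\sigma}$ based on $\mathcal{O}$,
\begin{equation}
P_{+}(\hat{\sigma}=-1)+P_{-}(\hat{\sigma}=1)\ge P(\mathcal{E})/2.\label{eq:test}
\end{equation}

\paragraph{Step 6: from testing to estimation.}
Under the priors, $\bar{Y}$ may fluctuate by more than $h^{\gamma}$, so we first subtract its estimable part. Let
\[
\psi_{0}(a,v)=\sum_{l=0}^{q-2}\alpha_{l}va^{l},\qquad\alpha_{l}=(-1)^{l}2^{l+1}\int b^{l+1}.
\]
On the set (\ref{eq:box}), $|\psi-\psi_{0}|\le Cva^{q-1}\le Ch^{\gamma}$. Let $T_{l}$ be the average, over distinct $i_{0},\ldots,i_{l}\in U$, of
\[
h^{-pl}\Big(\int b\Big)^{-l-1}\delta_{i_{0}}Y_{i_{0}}\prod_{j=1}^{l}(\delta_{i_{j}}-1/2)\;I(X_{i_{0}},\ldots,X_{i_{l}}\text{ share a cell}).
\]
The statistic $T=\sum_{l=0}^{q-2}\alpha_{l}T_{l}$ is a function of $\mathcal{O}$. Given the cell parameters, the model is in $\mathcal{P}_{r}$. Hence $T$ has conditional mean $J^{-1}\sum_{Q}\psi_{0}(\theta_{Q})$, and conditional variance at most $C/N$ by Lemma \ref{lem:mom}(b). With $M_{\sigma}=\int(\psi-\psi_{0})\,\de\Lambda_{\sigma}$, the independence of the $\theta_{Q}$ gives
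\begin{equation}
E_{\sigma}(\bar{Y}-T-M_{\sigma})^{2}\le C(N^{-1}+h^{2\gamma}/J)=o(h^{2\gamma}),\label{eq:conc}
\end{equation}
where we used $\rho<1/2$.

By Lemma \ref{lem:prior}(ii) and (iii), $\Lambda_{+}-\Lambda_{-}$ integrates $\psi_{0}$ to zero. By (iv), $M=|M_{+}-M_{-}|\ge ch^{\gamma}$. Let $\hat{\sigma}$ be the sign for which $M_{\sigma}$ is nearer to $\hat{\mu}-T$. By (\ref{eq:test}), there is a $\sigma$ with
\[
P_{\sigma}(|\hat{\mu}-T-M_{\sigma}|\ge M/2)\ge P(\mathcal{E})/4.
\]
Together with (\ref{eq:conc}), this gives $P_{\sigma}(|\hat{\mu}-\bar{Y}|\ge M/4)\ge1/4-o(1)$, uniformly in $\hat{\mu}$. Since $P_{\sigma}$ is a mixture of members of $\mathcal{P}_{r}$ and $h^{\gamma}\ge cN^{-\rho}$, the theorem follows.

\subsection{Proof for Theorem \ref{thm:upper}}

In a usable cell, the number of donors is $m(G_{Q})_{11}\le m/c_{1}$. The least squares fit therefore maps responses bounded by $t$ to a function bounded by $Ct$. In particular, $|\hat{\mu}(x)|\le C$ everywhere. With $\tilde{\mu}=N^{-1}\sum_{i\in U}\hat{\mu}(X_{i})$, Assumption \ref{asmp:A} gives $E|\hat{\mu}_{\cell}-\tilde{\mu}|\le Cn^{-1/2}$. By (\ref{eq:balance}) and $n\le N$, the first assertion follows from
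\begin{equation}
E|\tilde{\mu}-\bar{Y}|\le C(N^{-1/2}+h^{\gamma}+m^{-q/2}),\label{eq:goal}
\end{equation}
which we now prove. We may assume that $N$ is large enough for $m\ge1$.

Let $\bar{\phi}_{Q}=m^{-1}\sum_{i\in U:X_{i}\in Q}\phi(X_{i})$, $Z_{Q}=(\bar{\phi}_{Q},G_{Q},y_{Q})$ and $e_{Q}=\|Z_{Q}-E(Z_{Q})\|$. Since $2\le q\le2q-2$, Lemma \ref{lem:mom}(a) gives $E(e_{Q}^{2})\le C/m$ and $E(e_{Q}^{q})\le Cm^{-q/2}$. Also, $N_{Q}/m\le C+e_{Q}$, and $e_{Q}\ge c$ if $Q$ is not usable. We can write
\[
\tilde{\mu}=\frac{1}{J}\sum_{Q}\Phi(Z_{Q}),
\]
where $\Phi(Z_{Q})=\bar{\phi}_{Q}^{\T}G_{Q}^{-1}y_{Q}$ for a usable cell and $\Phi(Z_{Q})=0$ otherwise.

On a ball of fixed radius about $E(Z_{Q})$, the function $\Phi$ has bounded derivatives up to order $q$. Let $\Phi_{Q}$ be its Taylor polynomial of degree $q-1$ at $E(Z_{Q})$. Then
\[
|\Phi(Z_{Q})-\Phi_{Q}(Z_{Q})|\le Ce_{Q}^{q}.
\]
Inside the ball this is Taylor's theorem. Outside, it follows from $|\Phi(Z_{Q})|\le CN_{Q}/m$ and $|\Phi_{Q}(Z_{Q})|\le C(1+e_{Q})^{q-1}$. With $T^{*}=J^{-1}\sum_{Q}\Phi_{Q}(Z_{Q})$, we obtain
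\begin{equation}
E|\tilde{\mu}-T^{*}|\le Cm^{-q/2}.\label{eq:taylor}
\end{equation}
Expanding the polynomials expresses $T^{*}$ as a constant plus bounded multiples of $q-1$ sums of the form in Lemma \ref{lem:mom}(b). Hence $\var(T^{*})\le C/N$. Since $\var(\bar{Y})\le1/N$, it remains to bound $|E(T^{*})-E(Y)|$.

Suppose first that $q=2$. Then $\Phi_{Q}$ is affine, and $E(T^{*})=J^{-1}\sum_{Q}\Phi\{E(Z_{Q})\}=\int\bar{\mu}f$. Here $\bar{\mu}$ is the projection of $\mu$, in $L^{2}(f\pi_{B})$, on the piecewise polynomials of Step 1 in $\mathsection$~\ref{sec:cell}. This projection reproduces piecewise polynomials and is bounded in the supremum norm, so $|\bar{\mu}-\mu|\le Ch^{s}$. Since $1/\pi_{B}\in\mathcal{H}^{\beta}(C)$, some piecewise polynomial $w$ satisfies $|1/\pi_{B}-w|\le Ch^{\beta}$. As in \citet{newey1994}, orthogonality gives
\[
|E(T^{*})-E(Y)|=\Big|\int(\bar{\mu}-\mu)(1/\pi_{B}-w)f\pi_{B}\Big|\le Ch^{s+\beta}=Ch^{\gamma}.
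\]

Suppose next that $\beta=0$. Each term of $T^{*}$ involves at most $q-1\le r$ units, so $E(T^{*})$ is unchanged if the design is replaced by Poisson sampling with the same $\pi_{B}$. Write $E_{0}$ for expectation under that design, to which (\ref{eq:taylor}) also applies. Under $E_{0}$, conditioning on all covariates and indicators replaces each $Y_{i}$ in the fit by $\mu(X_{i})$. In a usable cell, the resulting fit is within $Ch^{s}$ of $\mu$, since the fit reproduces polynomials and is bounded as above. In any other cell, the error is at most one and $N_{Q}/m\le Ce_{Q}^{q}$. Hence
\[
|E(T^{*})-E(Y)|\le E_{0}|T^{*}-\tilde{\mu}|+|E_{0}(\tilde{\mu})-E(Y)|\le C(m^{-q/2}+h^{s}).
\]
This proves (\ref{eq:goal}) in both cases.

The remainder in (\ref{eq:linear}) is $\tilde{\mu}-\bar{Y}$ plus the Horvitz--Thompson error for the variable $\hat{\mu}(X_{i})-\mu(X_{i})$. The first part is $o(n^{-1/2})$ in mean, by (\ref{eq:goal}). For the second, $|\hat{\mu}-\mu|\le|\hat{\mu}-\bar{\mu}|+|\bar{\mu}-\mu|\le C\{\min(1,e_{Q})+h^{s}\}$ on cell $Q$. By Assumption \ref{asmp:A}, its mean square is at most
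\[
\frac{C}{nJ}\sum_{Q}E\left[(1+e_{Q})\{\min(1,e_{Q}^{2})+h^{2s}\}\right]\le\frac{C}{n}(m^{-1}+h^{2s})=o(n^{-1}).
\]

\subsection{Proof for Theorem \ref{thm:rate} and Remark \ref{rem:deff}}

Theorem \ref{thm:upper} gives the upper bound. Theorem \ref{thm:lower} and (\ref{eq:par}) give $R_{r}(n,N)\ge c(N^{-\rho}+N^{-1/2})$. To obtain the term $n^{-1/2}$, let $Y\in\{-1,1\}$ and $\mu(x)=x^{1}-1/2$, where $x^{1}$ is the first coordinate. Use Poisson sampling with
\[
f_{\pm}=1\pm t\mu,\qquad\pi_{B,\pm}=1/(2f_{\pm}),\qquad t=\epsilon n^{-1/2}.
\]
For a small constant $\epsilon$, both models are in $\mathcal{P}_{r}$, and their values of $E(Y)$ differ by $t/6$.

Since $f_{\pm}\pi_{B,\pm}=1/2$, the law of $(\delta_{i},\delta_{i}X_{i},\delta_{i}Y_{i})$ is the same in both models. The only further data are the covariates of the units of Sample A with $\delta_{i}=0$. There are at most $n$ of these, with density $1\pm2t\mu$. The Kullback--Leibler divergence is therefore at most $Cnt^{2}=C\epsilon^{2}$. Le Cam's two-point inequality shows that every estimator of $E(Y)$ has mean absolute error at least $cn^{-1/2}$ in one of the models. Since $E|\bar{Y}-E(Y)|\le N^{-1/2}$,
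\[
cn^{-1/2}\le R_{r}(n,N)+N^{-1/2}\le CR_{r}(n,N).
\]
The last assertion of the theorem follows from $1/(2\rho)=p/(2\gamma)+1/q$.

For Remark \ref{rem:deff}, ignorability of order two implies (\ref{eq:deff}) with $D=1/4$, so the lower bounds carry over. For $q=2$, the proof of Theorem \ref{thm:upper} uses the design only through its first-order inclusion probabilities, Lemma \ref{lem:mom}(a) with $t=2$, and Lemma \ref{lem:mom}(b) with $d=1$. Both parts concern the variance of a sum $\sum_{i}F(O_{i})$, which is affine in $\delta$ given $\F_{N}$. By ignorability of order one, its conditional mean is a sum of independent terms. By (\ref{eq:deff}), its conditional variance is at most $D\sum_{i}\{F(X_{i},Y_{i},1)-F(X_{i},Y_{i},0)\}^{2}$. The total variance is thus at most $C(1+D)m$ in part (a) and $C(1+D)N$ in part (b), as required.

\end{document}
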